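# Bridging Inertial Trajectories: The Dense-Frame Limit of Chains of Diffusion Bridges

Claude

*Autonomous unpublished manuscript*

## Abstract

A chain of diffusion bridges reproduces a trajectory distribution exactly when the recorded frames are Markov. The positions of a system with inertia are not. We determine what a perfectly trained chain generates from such data as the frames become dense, when each bridge is conditioned on the last $k$ frames. For Langevin dynamics in equilibrium, the one-frame chain freezes. For $k\ge2$, the chain converges to Langevin dynamics with the correct potential and temperature, but with the friction multiplied by a universal number: $2/3,\ 10/9,\ 35/36,\dots$ No fixed $k$ gives $1$. Nevertheless, a three-frame chain that discards its oldest frame with probability exactly $1/5$ converges to the true dynamics. These results follow from a limit theorem for stochastic equations of any order, in or out of equilibrium, with no smoothness assumption on the force. We also show that approximating the joint law of $N$ frames in total variation has a sharp memory threshold at $\log N/(2\log(2+\sqrt3))$.

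## 1 Introduction

The Geometric Diffusion Bridge of Luo et al. [1] predicts the evolution of a molecular geometry by a diffusion conditioned on its starting state. Given trajectories, it uses one bridge for each pair of consecutive frames. Two guarantees support this design. The chain preserves the joint law of Markov frames [1, Theorem 3.4], and its links approximate an overdamped Langevin equation as the frames become dense [1, Theorem 3.5].

A geometric state records positions only, whereas molecular dynamics also has velocities. The obvious remedy is to condition each bridge on several frames. Two nearby frames determine the velocity with vanishing error, so one might expect two to suffice. We therefore ask: *which dynamics does a chain with $k$ frames of memory learn, and how much memory recovers the true one?*

In this work, we answer this question for data whose highest derivative is an Itô process. A chain with too few frames to determine the state becomes deterministic. A chain with enough frames converges to a diffusion whose noise variance is multiplied by an explicit constant, and whose drift contains a compensating score term. This diffusion has the correct law at every single time, but for inertial data its path law is always wrong. The error changes sign as the memory grows, and we show that randomly forgetting one frame cancels it exactly.

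The first constant, $2/3$, is familiar as a bias of finite-difference estimators [11, 13]. Our contribution is the limit of the generated process for every memory length and for nonlinear, nonstationary data, together with the correction and the memory threshold. The main tool is a spline identity that expresses the conditional mean of the next frame through the forward and backward drifts of the data.

## 2 Background

### 2.1 Problem Definition

We identify geometric states with points of $\mathbb R^d$, for instance mass-weighted coordinates with the center of mass removed. Fix an order $r\ge1$. The data are a process $X\in C^{r-1}([0,T];\mathbb R^d)$ with state $Z_t=(X_t,\dot X_t,\dots,X_t^{(r-1)})$. The last component $V=X^{(r-1)}$ satisfies
$$dV_t=F_t\,dt+\sigma\,dW_t,\qquad \sigma>0. \tag{1}$$
Overdamped dynamics has $r=1$, inertial dynamics has $r=2$, and inertial dynamics driven by Ornstein–Uhlenbeck noise has $r=3$.

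**Standing assumption.** The force $F$ is progressively measurable and $\mathbb E\int_0^T|F_t|^2dt<\infty$. The initial state has a finite second moment and a density $p_0$ with $\int p_0|\log p_0|<\infty$.

The force may depend on the past and on unobserved variables. Write $b(t,z)=\mathbb E[F_t\mid Z_t=z]$, and call the system *closed* if $F_t=b(t,Z_t)$. Lemma B.1 shows that $Z_t$ has a density $p_t$ whose score $\nabla_v\log p_t$ in the last component belongs to $L^2(p_t\,dz\,dt)$.

### 2.2 Chains of Diffusion Bridges

Let $h=T/N$ and let $x_n=X_{nh}$ be the data frames. A *memory schedule* is a sequence of positive integers with $k_{n+1}\le k_n+1$. The associated chain starts from $y_0\sim\operatorname{Law}(x_0)$ and draws
$$y_n\sim\operatorname{Law}\big(x_n\mid x_{n-1}=y_{n-1},\dots,x_{n-k_n}=y_{n-k_n}\big), \tag{2}$$
with negative indices omitted. It joins $y_{n-1}$ to $y_n$ by a Brownian bridge of duration $h$ and fixed noise scale. By [1, Theorem 3.3], applied conditionally on the context, this is the process obtained by minimizing the matching loss and simulating the resulting SDE. The chain of [1] has $k_n\equiv1$.

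Induction on $n$ gives the *window property*:
$$(y_{n-k_n},\dots,y_n)\ \overset{\rm law}{=}\ (x_{n-k_n},\dots,x_n). \tag{3}$$
The errors described below are therefore invisible within any single window.

## 3 The Dense-Frame Limit

Throughout, $N\to\infty$ with $T$ fixed, and convergence of chains means convergence in law in $C([0,T];\mathbb R^d)$. Table 1 summarizes the results for fixed memory. Proofs are in Appendix B.

**Table 1.** Factor multiplying the noise variance in the limit.

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|---|
| $r=1$ | 1 | 1 | 1 | 1 | 1 |
| $r=2$ | ODE | 2/3 | 10/9 | 35/36 | 133/132 |
| $r=3$ | ODE | ODE | 11/20 | 253/200 | 7061/7800 |

### 3.1 Chains with Fixed Memory

We begin with the regime that contains the original chain on inertial data.

**Theorem 3.1 (Short Memory).** *Let $k_n\equiv k<r$. The laws of the chains are tight, and every limit point is carried by solutions of*
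$$x^{(k)}=a_k(t,x,\dots,x^{(k-1)}),\qquad a_k(t,\cdot)=\mathbb E\big[X_t^{(k)}\mid (X_t,\dots,X_t^{(k-1)})=\cdot\,\big].$$

For $k\ge r$, let $B$ be the density of a sum of $r$ independent uniform variables on $[0,1]$, and put $B_i=B(\cdot-i)$. Let $f_k$ be $B_0$ minus its orthogonal projection in $L^2(\mathbb R)$ onto the span of $B_1,\dots,B_{k-r}$. Define
$$\nu_k=\int f_k^2,\qquad A_k=\int f_k,\qquad c_{r,k}=\nu_k/A_k^2 .$$
We will see that $A_k\ne0$. For $c>0$, consider the equation of order $r$
$$d\tilde V_t=\Big[b(t,\tilde Z_t)+\frac{c-1}{2}\,\sigma^2\,\nabla_v\log p_t(\tilde Z_t)\Big]dt+\sqrt c\,\sigma\,d\tilde W_t,\qquad \tilde Z_0\sim p_0. \tag{4}$$
Here $\tilde Z=(\tilde X,\dots,\tilde X^{(r-1)})$ and $\tilde V=\tilde X^{(r-1)}$. A solution means a weak solution whose drift is almost surely square integrable in time.

**Theorem 3.2 (Dense-Frame Limit).** *Let $k_n\equiv k\ge r$ and $c=c_{r,k}$. Equation (4) has a solution, unique in law, and $\tilde Z_t\sim p_t$ for every $t$. The chain converges to $\tilde X$.*

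If $c\ne1$, the limit and the data have mutually singular path laws, because $\tilde V$ and $V$ have different quadratic variations. For $r=1$ the $B_i$ are orthogonal, so $c=1$. This is why the effect does not appear in the overdamped setting of [1].

**Proposition 3.3.** *Let $q_1=1$, $q_2=5$ and $q_{k+1}=4q_k-q_{k-1}$. For every $k\ge2$,*
$$c_{2,k}=\frac{q_k-(-1)^k}{q_k+(-1)^k}\ne1 .$$

The first two values have a simple explanation. In units of $\sigma^2h$, increments of the finite-difference velocity have variance $2/3$, and neighboring increments have covariance $1/6$. These add up to the true value $\frac23+2\cdot\frac16=1$. A two-frame chain loses the covariance. A three-frame chain retains the correlation $1/4$ but propagates it geometrically, which gives $\frac23\cdot\frac{1+1/4}{1-1/4}=\frac{10}9$.

### 3.2 Random Forgetting

Put $\Gamma_i=\int B_0B_i$ and $\rho=\Gamma_1/\Gamma_0$.

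**Theorem 3.4 (Random Forgetting).** *Let $r\ge2$. Choose the $k_n$ independently, equal to $r+1$ with probability $\pi$ and to $r$ otherwise. For almost every schedule, the conclusions of Theorem 3.2 hold with*
$$c=\Gamma_0\,\frac{1+\pi\rho}{1-\pi\rho}.$$
*This equals $1$ exactly at*
$$\pi_r=\frac{\Gamma_0(1-\Gamma_0)}{\Gamma_1(1+\Gamma_0)}\in(0,1).$$
*With $\pi=\pi_r$, the chain converges to the data process for every closed system. In particular, the law of $(y_0,y_N)$ converges to that of $(X_0,X_T)$. For inertial data, $\pi_2=4/5$.*

The probability $\pi_r$ does not depend on the force, the noise level, the dimension or the initial law.

### 3.3 Chains with Growing Memory

One may ask for more than weak convergence, namely that no test on the full list of frames distinguishes the chain from the data.

**Theorem 3.5 (Memory Threshold).** *Consider a closed system with $r=2$ and a constant schedule $k=k(N)\ge2$. Put $\lambda=2-\sqrt3$. Let $P_N$ and $Q_N$ be the laws of $(x_0,\dots,x_N)$ and $(y_0,\dots,y_N)$.*

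1. *If $N\lambda^{2k}\to0$, then $\operatorname{KL}(P_N\|Q_N)\to0$.*
2. *If $N\lambda^{2k}/k\to\infty$, then $\operatorname{TV}(P_N,Q_N)\to1$.*

Thus the total variation distance falls from $1$ to $0$ at
$$k=\frac{\log N}{2\log(2+\sqrt3)}+O(\log\log N).$$

### 3.4 Practical Implementation

**Training.** Supply the last three frames to the network in the matching loss of [1], and mask the oldest at random. Any masking probability in $(0,1)$ gives the same population minimizer.

**Sampling.** At the start of each bridge, mask the oldest frame independently with probability $1/5$.

**Symmetry constraints.** The mask is independent of the coordinates, so it preserves equivariance.

## 4 Case Study: Thermal Molecular Dynamics

Suppose that the data solve
$$dX_t=V_t\,dt,\qquad dV_t=-\nabla H(X_t)\,dt-\gamma V_t\,dt+\sqrt{2\gamma\Theta}\,dW_t \tag{5}$$
and are stationary, with density proportional to $e^{-(H(x)+|v|^2/2)/\Theta}$. Assume that $|x|^2+|H|+|\nabla H|^2$ is integrable under this law. This allows singular forces, such as confined Lennard-Jones interactions.

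**Corollary 4.1.** *The one-frame chain converges to a constant path. For $k\ge2$, the $k$-frame chain converges to the stationary solution of (5) with $\gamma$ replaced by $c_{2,k}\gamma$. This limit satisfies*
$$\mathbb E|\tilde X_T-\tilde X_0|^2=d\,\Theta\Big(T^2-\frac{c_{2,k}\gamma}{3}T^3\Big)+o(T^3)\qquad(T\to0).$$
*Hence, for each fixed $k$ and all sufficiently small $T$, the limiting coupling of initial and final states is wrong. The chain of Section 3.4 has the correct limit for every $T$.*

## 5 Related Works

**Diffusion bridges.** Conditioning on the starting point to preserve a coupling is due to [2], and [1] builds equivariant chains from it. Guo et al. [3] point out that positions omit velocities and use path-dependent bridges. Yang and He [4] condition diffusion models on memory variables. Errors caused by the choice of bridge noise in time series are studied in [5]. Our links are exact, so the only error comes from truncating the memory.

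**Processes made Markov.** Gyöngy [6] constructs diffusions with prescribed Itô marginals, and Brunick and Shreve [7] do so by concatenating conditional laws. Our case $r=1$ is in this tradition. Related Markov transformations are studied by Boubel and Juillet [8], by Ley [9] for Gaussian processes, and by Pitcho [10]. Concatenating on the exact state $Z$ preserves the noise level. Theorem 3.2 shows that concatenating on a consistent finite-difference estimate of $Z$ need not.

**Inference from positions.** The factor $2/3$ appears in Gloter's work on integrated diffusions [11]. Pham [12] analyzes the bias for finely sampled linear autoregressions of general order. Brückner et al. [13] compute and correct finite-difference biases for nonlinear inertial systems, and their calculation anticipates the score term when $r=k=2$. Ferretti et al. [14] show that delay embeddings misrepresent linear Gaussian dynamics. In the stationary linear case, our constants can also be obtained from the Yule–Walker equations. The equilibrium freezing mechanism is known from spatial transfer operators [15]. To our knowledge, the general process limit in Theorem 3.2, and Theorems 3.4 and 3.5, are new.

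## 6 Conclusion

We have identified the dense-frame limit of chains of diffusion bridges for every order of the dynamics and every fixed memory. On inertial data, fixed memory preserves the single-time marginals and distorts the kinetics. Random forgetting removes the distortion with three frames, while accuracy in total variation requires logarithmically many.

## Limitations

We assume exact conditional laws, exact stochastic sampling, noiseless observations and a constant diffusion coefficient. The deterministic sampler used in the experiments of [1] is not covered, and we report no experiments. For a system that is not closed, random forgetting yields the equation with the averaged force $b$. It does not recover hidden variables.

## A Organization of the Appendix

Section B.1 collects tools from stochastic calculus. Sections B.2 and B.3 analyze one link, and Section B.4 passes to the limit. The remaining sections prove the stated results.

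## B Proof of Theorems

### B.1 Review of Stochastic Calculus

We use three standard facts.

**(F1)** [16–18] Suppose that $dV=F\,dt+\sigma\,dW$ on $[\tau,t]$ and that $\Xi$ is known at time $\tau$. The law of $(\Xi,(V-V_\tau)/\sigma)$ has relative entropy at most $\frac1{2\sigma^2}\mathbb E\int_\tau^t|F|^2$ with respect to $\operatorname{Law}(\Xi)\otimes\text{Wiener}$. Conversely, finite relative entropy implies such a representation in the natural filtration, with $\mathbb E\int|F|^2<\infty$.

**(F2)** An SDE with constant nondegenerate noise, whose drift is a progressive functional of the initial data and the path, has at most one solution law with almost surely square-integrable drift. Indeed, Girsanov's theorem determines the law up to the time when the integral of the squared drift reaches any given level; see [19, Proposition 5.3.10]. This applies to (4).

**(F3)** [20] The quadratic Wasserstein distance satisfies $\mathcal W_2^2(\mu,\mathcal N(m,vI))\le2v\operatorname{KL}(\mu\|\mathcal N(m,vI))$. The same bound therefore holds for the squared distance between the means.

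Parts (a) and (b) below adapt Föllmer's time-reversal argument [16] to order $r$.

**Lemma B.1.** *Each $Z_t$ has a density $p_t$. Moreover:*

*(a) There is a process $F^*$ with $\mathbb E\int_0^T|F^*|^2<\infty$ such that $\sigma^{-1}(V_T-V_t-\int_t^TF^*_sds)$ is a Brownian motion in the time $T-t$, for the filtration generated by $(Z_s)_{s\ge t}$.*

*(b) With $b^*(t,z)=\mathbb E[F_t^*\mid Z_t=z]$, we have $(b-b^*)p_t=\sigma^2\nabla_vp_t$ as distributions.*

*(c) Let $\mathcal G_{t,\delta}$ be generated by $(Z_s)_{|s-t|\le\delta}$. For $0<t<T$ and $\Phi\in L^2$, $\mathbb E[\Phi\mid\mathcal G_{t,\delta}]\to\mathbb E[\Phi\mid Z_t]$ in $L^2$ as $\delta\downarrow0$.*

*Proof.* Let $\mathsf P$ be the law of $Z$. Let $\mathsf R$ be the $\sigma$-finite law obtained with $F=0$ and Lebesgue initial measure. Under $\mathsf R$, $Z_t$ is a determinant-one linear image of $Z_0$ plus a functional of $W$. Hence $(Z_t,W)$ has law Lebesgue $\otimes$ Wiener for every $t$.

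By (F1), $\operatorname{KL}(\mathsf P\|p_0(Z_0)\mathsf R)<\infty$. Thus $\mathsf P\ll\mathsf R$ and the densities exist. Also
$$\operatorname{KL}(\mathsf P\|p_T(Z_T)\mathsf R)=\operatorname{KL}(\mathsf P\|p_0(Z_0)\mathsf R)+\int p_0\log p_0-\int p_T\log p_T<\infty,$$
because $Z_T$ has a finite second moment. The converse in (F1), applied in reversed time, gives (a).

For (b), take $\varphi\in C_c^\infty((0,T)\times\mathbb R^{rd})$. Put $\varphi_n=\varphi(nh,Z_{nh})$ and $\Delta_n=V_{nh}-V_{(n-1)h}$. By (1) and (a),
$$\sum_n\mathbb E[\varphi_{n-1}\Delta_n]\to\mathbb E\int\varphi F\,dt,\qquad \sum_n\mathbb E[\varphi_n\Delta_n]\to\mathbb E\int\varphi F^*dt .$$
By Itô's formula, the second sum minus the first tends to the expected covariation $\sigma^2\mathbb E\int\nabla_v\varphi\,dt$. This is (b).

For (c), multiply $\mathsf R$ by a positive probability density of $Z_t$. The forward and backward increments of $V/\sigma$ from time $t$ then form a $2d$-dimensional Brownian motion independent of $Z_t$. By Blumenthal's law, $\bigcap_\delta\mathcal G_{t,\delta}$ is generated by $Z_t$ up to null sets. This remains true under $\mathsf P\ll\mathsf R$, and backward martingale convergence applies. ∎

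### B.2 A Spline Identity

Fix $k\ge r$ and drop the subscript $k$. Write $f=\sum_{i=0}^{k-r}\alpha_iB_i$, where $\alpha_0=1$. This function is supported on $[0,k]$, and $\nu>0$ because $f=B_0$ on $[0,1]$. Put
$$\psi_i(u)=(u-i)^{r-1}\mathbf 1_{u>i},\qquad \chi_i=\sum_{l\ge i}B_l,\qquad \kappa=-\int f\chi_1 .$$

**Lemma B.2.** *We have $\nu=A^2+2A\kappa$. In particular, $A\ne0$ and $\kappa/A=(c_{r,k}-1)/2$. For each integer $L\ge1$, there is a function $g_L$, polynomial on $[k,k+L]$ and zero elsewhere, such that*
$$\int(f+g_L)\psi_i=0\quad(1\le i\le k),\qquad \int g_L=\kappa,\qquad \|g_L\|_2=O(L^{-1/2}).$$

*Proof.* The function $M=\sum_i\alpha_i\chi_i$ vanishes on the negative axis, equals $A$ for large arguments, and satisfies $M-M(\cdot-1)=f$. Therefore
$$A^2=\int\big(M^2-M(\cdot-1)^2\big)=\nu+2\sum_i\alpha_i\int f\chi_{i+1}=\nu-2A\kappa .$$
The last step uses that $\chi_1-\chi_{i+1}=B_1+\dots+B_i$ is orthogonal to $f$.

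Recall that $(r-1)!\,B_i=\sum_{l=0}^r(-1)^l\binom rl\psi_{i+l}$. Thus $\psi_1,\dots,\psi_k$ have the same span as $B_1,\dots,B_{k-r},\psi_{k-r+1},\dots,\psi_k$. These $B_i$ are orthogonal to $f$ and vanish beyond $k$. The last $r$ functions restrict on $(k,\infty)$ to a basis of the polynomials of degree less than $r$.

Orthogonality therefore prescribes only the moments $\mu_l=\int g_L(u)(u-k)^l\,du$ for $l<r$, and these do not depend on $L$. Take polynomials $\Pi_l$ dual to $1,u,\dots,u^{r-1}$ in $L^2[0,1]$, and set
$$g_L(k+u)=\sum_{l<r}\mu_lL^{-l-1}\Pi_l(u/L),\qquad 0\le u\le L .$$
This has the required moments and norm. Finally, $\chi_1$ lies in the span of $\psi_1,\dots,\psi_r$ and equals $1$ beyond $r$. Hence $\int g_L=-\int f\chi_1=\kappa$. ∎

### B.3 The Law of One Link

Let $\hat Z_n=(\hat Z_n^0,\dots,\hat Z_n^{r-1})$ be the backward difference quotients, defined by $\hat Z^0_n=x_n$ and
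$$\hat Z_n^{i}-\hat Z^i_{n-1}=h\hat Z_n^{i+1}. \tag{6}$$
Put $U_n=\hat Z_n^{r-1}$ and $\xi_n=U_n-U_{n-1}$. Each $\hat Z_n^i$ is an average of $X^{(i)}$ over $[(n-i)h,nh]$, so $\max_n|\hat Z_n-Z_{nh}|\to0$ almost surely.

For a kernel $w$, write $w^{[n]}(t)=w(n-t/h)$ and $I_n(w)=\int w^{[n]}dV$. Our kernels are piecewise polynomial, so these integrals are defined pathwise. The integral formula for finite differences gives $\xi_n=I_n(B)$.

Let $\mathcal C_n$ be generated by the context $x_{n-k},\dots,x_{n-1}$, and put
$$e_n=I_n(f)=\sum_i\alpha_i\xi_{n-i},\qquad m_n=\mathbb E[e_n\mid\mathcal C_n].$$
Given the context, $e_n$ and $x_n$ determine each other. For functions of $(t,z)$, let $\|\cdot\|$ denote the norm of $L^2(p_t\,dz\,dt)$.

**Lemma B.3.** *With sums over $k<n\le N$,*
$$\sum_n\mathbb E\,\mathcal W_2^2\big(\operatorname{Law}(e_n\mid\mathcal C_n),\mathcal N(0,\sigma^2\nu hI)\big)\to0. \tag{7}$$
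*For all bounded continuous $\beta,\beta^*$,*
$$\limsup_N\sum_n\frac1h\,\mathbb E\Big|m_n-h\big((A+\kappa)\beta-\kappa\beta^*\big)(nh,\hat Z_{n-1})\Big|^2\le C\big(\|b-\beta\|^2+\|b^*-\beta^*\|^2\big), \tag{8}$$
*where $C$ depends only on $r$ and $k$.*

*Proof. Step 1: decoupling.* Fix $L$ and let $w=f+g_L$. For $n\ge k+L$, put $\tau=(n-k-L)h$. Given a square-integrable vector $G$ known at time $\tau$, define
$$V'_t=V_t-V_\tau-(t-\tau)G,\qquad \zeta_n=\int w^{[n]}dV',\qquad \varepsilon_n=\mathbb E\int_\tau^{nh}|F_t-G|^2dt .$$
By Taylor's formula, for $1\le i\le k$ the frame $x_{n-i}$ is a function of $(Z_\tau,G)$ plus a multiple of $\int_\tau^{nh}\psi_i^{[n]}dV'$.

Suppose for a moment that $V'/\sigma$ were a Brownian motion independent of $(Z_\tau,G)$. By Lemma B.2, $\zeta_n$ would be a centered Gaussian independent of the context. By (F1), the true law has relative entropy at most $\varepsilon_n/(2\sigma^2)$ with respect to this one. Data processing, the chain rule and (F3) give
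$$\mathbb E\,\mathcal W_2^2\big(\operatorname{Law}(\zeta_n\mid\mathcal C_n),\mathcal N(0,\sigma^2h\|w\|_2^2I)\big)\le h\|w\|_2^2\,\varepsilon_n. \tag{9}$$
Choose $G=h^{-1}\int_{\tau-h}^\tau F_t\,dt$, with $F=0$ at negative times. Jensen's inequality and continuity of translations in $L^2$ give $\sum_n\varepsilon_n\to0$.

*Step 2: the noise.* We have $e_n-\zeta_n=hG\int w-I_n(g_L)$. The terms involving $F$ contribute $O(h)$ to the sum of second moments, so
$$\sum_n\mathbb E|e_n-\zeta_n|^2\le2d\sigma^2T\|g_L\|_2^2+o(1).$$
The Gaussians in (7) and (9) are at squared distance at most $d\sigma^2h\|g_L\|_2^2$. The terms with $n<k+L$ contribute $O(h)$. Letting $N\to\infty$ and then $L\to\infty$ proves (7).

*Step 3: the drift.* Take $L=1$, $g=g_1$, and write $e_n=I_n(w)-I_n(g)$. The kernel $g^{[n]}$ is supported before the first frame of the context. Lemma B.1(a) therefore gives
$$\mathbb E[I_n(g)\mid\mathcal C_n]=\mathbb E\Big[\int g^{[n]}F^*dt\,\Big|\,\mathcal C_n\Big]. \tag{10}$$
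Also $I_n(w)=\int w^{[n]}F\,dt+\zeta_n-\int w^{[n]}(F-G)\,dt$. By (9) and Cauchy–Schwarz, the conditional means of the last two terms each have second moment at most $h\|w\|_2^2\varepsilon_n$. Consequently
$$m_n=\mathbb E\Big[\int\big(w^{[n]}F-g^{[n]}F^*\big)dt\,\Big|\,\mathcal C_n\Big]+R_n,\qquad \sum_nh^{-1}\mathbb E|R_n|^2\to0 .$$

For $t\in[\tau,nh]$ we have $\mathcal C_n\subset\mathcal G_{t,(k+1)h}$. We may thus replace $F_t$ and $F_t^*$ by their conditional means given $\mathcal G_{t,(k+1)h}$. By Lemma B.1(c) and dominated convergence, these tend to $b(t,Z_t)$ and $b^*(t,Z_t)$ in $L^2(dt\,d\mathbb P)$. For any process $\Phi$,
$$\sum_nh^{-1}\mathbb E\Big|\int w^{[n]}\Phi\,dt\Big|^2\le(k+1)\|w\|_2^2\;\mathbb E\int_0^T|\Phi|^2dt,$$
and likewise for $g$. Replacing $b,b^*$ by $\beta,\beta^*$ therefore costs at most the right side of (8).

Finally, replacing the argument $(t,Z_t)$ by the $\mathcal C_n$-measurable $(nh,\hat Z_{n-1})$ costs $o(1)$, by path continuity and bounded convergence. Since $\int w=A+\kappa$ and $\int g=\kappa$, (8) follows. ∎

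### B.4 Passage to the Limit

We now evaluate $\hat Z_n,U_n,\xi_n,e_n,m_n$ on the generated frames, using memory $k_n$ at link $n$. By (3), estimates (7) and (8) hold for the chain as well.

**Proposition B.4.** *Fix a schedule with $r\le k_n\le K$. Suppose that bounded numbers $\omega_n$ satisfy the following conditions.*

*(i) For every frame sequence and every $l>K$,*
$$\Big|\sum_{n=K+1}^l\omega_ne_n-(U_l-U_K)\Big|\le C\max_{r\le n\le l}|\xi_n| .$$

*(ii) The Cesàro means of $\omega_nA_{k_n}$, $\omega_n\kappa_{k_n}$ and $\omega_n^2\nu_{k_n}$ tend to $1$, $(c-1)/2$ and $c>0$, respectively.*

*Then the conclusions of Theorem 3.2 hold with this $c$.*

*Proof.* By (3), a union bound and Chebyshev's inequality,
$$\mathbb P\big(\max_n|\xi_n|>2\epsilon\big)\le N\,\mathbb P\big(|\mathcal N(0,\sigma^2hI)|>\epsilon\big)+\frac{rh}{\epsilon^2}\,\mathbb E\int_0^T|F|^2dt\to0 .$$

Generate each link using an optimal coupling in (7), chosen measurably in the context [21, Corollary 5.22]. Then
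$$e_n=m_n+\sigma\sqrt{\nu_{k_n}h}\,\eta_n+\varrho_n .$$
Here $\eta_n$ is standard Gaussian and independent of the past, and the $\varrho_n$ are martingale differences with $\sum_n\mathbb E|\varrho_n|^2\to0$. Condition (i) and Doob's inequality give, uniformly in $l$ and in probability,
$$U_l=U_K+D_l+\sigma\sqrt h\sum_{n=K+1}^l\omega_n\sqrt{\nu_{k_n}}\,\eta_n+o(1),\qquad D_l=\sum_{n=K+1}^l\omega_nm_n .$$

Interpolate linearly in time, keeping all processes constant before $Kh$. By (ii), the Gaussian sum converges to $\sigma\sqrt c\,\tilde W$. By (8) with $\beta=\beta^*=0$, $\mathbb E\int|\dot D|^2dt$ is bounded, so $D$ is tight. Hence $U$ is tight, and by (6) so is $\hat Z$.

Let $(\tilde Z,\tilde D,\tilde W)$ be a subsequential limit. By (6), each component of $\tilde Z$ is the derivative of the preceding one. By (3), $\tilde Z_t\sim p_t$. Future increments of $\tilde W$ are independent of the joint past, since this independence holds before the limit.

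By (ii) and uniform convergence on a Skorokhod representation,
$$h\sum_{K<n\le t/h}\omega_n\big((A_{k_n}+\kappa_{k_n})\beta-\kappa_{k_n}\beta^*\big)(nh,\hat Z_{n-1})\to\int_0^t\Big(\beta+\frac{c-1}2(\beta-\beta^*)\Big)(s,\tilde Z_s)\,ds .$$
By (8) and Fatou's lemma, the mean squared distance from this integral to $\tilde D_t$ is at most $C(\|b-\beta\|^2+\|b^*-\beta^*\|^2)$. Since $\tilde Z_s\sim p_s$, we may let $\beta\to b$ and $\beta^*\to b^*$ in this norm. Lemma B.1(b) then shows that $\tilde Z$ solves (4) with square-integrable drift.

By (F2), the limit is unique. The Brownian bridges deviate from linear interpolation by $O(\sqrt{h\log N})$ in probability, so they do not affect it. ∎

### B.5 Proofs of Theorem 3.2, Proposition 3.3 and Theorem 3.4

*Proof of Theorem 3.2.* Take $\omega_n=1/A$ and $K=k$. Since $\sum_{n=k+1}^le_n=\sum_i\alpha_i(U_{l-i}-U_{k-i})$, condition (i) holds. Condition (ii) is Lemma B.2. ∎

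*Proof of Proposition 3.3.* For $r=2$ we have $\Gamma_0=2/3$ and $\Gamma_{\pm1}=1/6$, and all other $\Gamma_i$ vanish. Orthogonality reads $\alpha_{i-1}+4\alpha_i+\alpha_{i+1}=0$ for $1\le i\le k-2$, with $\alpha_{k-1}=0$. Define $\ell_0=0$, $\ell_1=1$ and $\ell_{j+1}=4\ell_j-\ell_{j-1}$. Then
$$\alpha_i=(-1)^i\frac{\ell_{k-1-i}}{\ell_{k-1}},\qquad \nu=\int fB_0=\frac{\ell_k}{6\ell_{k-1}},\qquad \kappa=-\int fB_{k-1}=-\frac{(-1)^k}{6\ell_{k-1}}. \tag{11}$$
Since $\sum_{i\in\mathbb Z}B_i=1$ and $q_k=\ell_k+\ell_{k-1}$,
$$A=\int f(B_{-1}+B_0+B_{k-1})=\frac16+\nu-\kappa=\frac{q_k+(-1)^k}{6\ell_{k-1}} .$$
Now use $c_{2,k}=1+2\kappa/A$. ∎

*Proof of Theorem 3.4.* Put $\phi_n=\rho\,\mathbf 1\{k_n=r+1\}$ and $\bar\phi=\pi\rho$, noting that $0<\rho<1$. Then $e_n=\xi_n-\phi_n\xi_{n-1}$. Direct calculation and Lemma B.2 give
$$A_{k_n}=1-\phi_n,\qquad \nu_{k_n}=\Gamma_0(1-\phi_n^2),\qquad 2\kappa_{k_n}=\Gamma_0(1+\phi_n)-(1-\phi_n).$$

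Let $\omega_n=1+\phi_{n+1}+\phi_{n+1}\phi_{n+2}+\cdots$. These weights are bounded and satisfy $\omega_n=1+\phi_{n+1}\omega_{n+1}$, so summation by parts gives (i). Since $\omega_n$ is independent of $\phi_n$, the same recursion gives
$$\mathbb E\omega_n=\frac1{1-\bar\phi},\qquad (1-\mathbb E\phi_n^2)\,\mathbb E\omega_n^2=\frac{1+\bar\phi}{1-\bar\phi}.$$
By the ergodic theorem, (ii) holds almost surely with $c=\Gamma_0(1+\bar\phi)/(1-\bar\phi)$.

The $\Gamma_i$ sum to $1$, so $c=\Gamma_0<1$ at $\pi=0$. They are also the values at the integers of the even log-concave density of a sum of $2r$ centered uniform variables. Hence $\Gamma_i\le\Gamma_0\rho^{|i|}$, strictly for $|i|\ge r$. Summing over $i$ shows that $c>1$ at $\pi=1$. The unique solution $\pi_r$ of $c=1$ therefore lies in $(0,1)$. For a closed system, the data solve (4) with $c=1$, and (F2) identifies the limit. ∎

### B.6 Proof of Theorem 3.1

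Let $\mathsf S_t$ be the semigroup acting on densities when $F=0$. It is a linear change of variables followed by a Gaussian convolution, so it is strongly continuous on $L^1$. By (F1) and Pinsker's inequality,
$$\|p_t-\mathsf S_{t-\tau}p_\tau\|_1\le\sigma^{-1}\Big(\mathbb E\int_\tau^t|F|^2\Big)^{1/2}.$$
Taking $\tau$ just below a given time, or $\tau=0$, shows that $t\mapsto p_t$ is continuous in $L^1$. Its range is therefore compact.

Put $S_n=(\hat Z_n^0,\dots,\hat Z_n^{k-1})$, so that $S_{n-1}$ generates the context, and let $\tau=(n-k)h$. Switching off $F$ on $[\tau,nh]$ changes the law of $(S_{n-1},\hat Z_n^k)$ by $o(1)$ in total variation, uniformly in $n$. After this change, the vector consists of the first $k+1$ blocks of $M_hZ_\tau$ plus independent noise, where the matrix $M_h$ tends to $I$ and the noise tends to zero. By compactness, its law is uniformly $o(1)$-close in total variation to that of $(X_\tau,\dots,X^{(k)}_\tau)$.

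All these vectors have bounded second moments. For bounded uniformly continuous $\beta$, the identity $\mathbb E|\mathbb E[\Phi\mid S]|=\sup_{|\varphi|\le1}\mathbb E[\varphi(S)\cdot\Phi]$ now gives
$$\sum_nh\,\mathbb E\big|\mathbb E[\hat Z_n^k\mid S_{n-1}]-\beta(nh,S_{n-1})\big|\to\int_0^T\mathbb E\big|(a_k-\beta)(t,X_t,\dots,X_t^{(k-1)})\big|\,dt .$$
By (3), this also holds for the chain.

The increments $h\hat Z_n^k$ of $\hat Z^{k-1}_n$ have second moments $O(h^2)$. Thus the interpolation of $S$ is tight, and the martingale part of $\hat Z^{k-1}$ has variance $O(h)$. Every limit point has the marginals of $(X,\dots,X^{(k-1)})$. Passing to the limit as in Proposition B.4, and letting $\beta\to a_k$ in $L^1$, proves the theorem. ∎

### B.7 Proof of Theorem 3.5

Here $r=2$, and constants do not depend on $k$ or $N$. We have $\ell_j=(\lambda^{-j}-\lambda^j)/(2\sqrt3)$. Formula (11) and Pythagoras' theorem give, for $n\ge k$,
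$$|f_k(u)|\le C\lambda^u,\qquad \nu_k\asymp1,\qquad |\kappa_k|\asymp\lambda^k,\qquad \|f_k-f_n\|_2^2=\nu_k-\nu_n\le C\lambda^{2k}. \tag{12}$$
Also $\mathbb E|I_n(w)|^2\le Ch\|w\|_2^2$ for every kernel $w$.

*Part 1.* Fix a bounded continuous $\beta$. Put $\beta_1=0$ and $\beta_n=\beta(nh,\hat Z_{n-1})$ for $n\ge2$, and let $\beta^h_t=\beta_n$ on $((n-1)h,nh]$. Consider the process with initial state $Z_0$ and velocity increments $dV-\beta^hdt$. Its $n$th frame differs from $x_n$ by a function of earlier frames, so both frame sequences generate the same filtration $\mathcal H_n$.

Under $\mathsf R$, the law of $(\hat Z_1,I_2(f_2),\dots,I_N(f_N))$ is the product of Lebesgue measure and the Gaussians $\mathcal N(0,\sigma^2\nu_nhI)$. Write $\operatorname{Ent}=\int p\log p$ and $J_n=\int f_n^{[n]}\beta^hdt$. Applying (F1), data processing and the chain rule to the shifted process gives
$$\sum_{n=2}^N\mathbb E\operatorname{KL}\big(\operatorname{Law}(I_n(f_n)\mid\mathcal H_{n-1})\,\|\,\mathcal N(J_n,\sigma^2\nu_nhI)\big)\le\operatorname{Ent}(Z_0)-\operatorname{Ent}(\hat Z_1)+\frac{\mathbb E\int|F-\beta^h|^2}{2\sigma^2}. \tag{13}$$
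To use data processing with a probability reference, multiply $\mathsf R$ by a Gaussian density of $\hat Z_1$; the extra terms are finite and cancel. Since $\hat Z_1\to Z_0$ in $L^2$, lower semicontinuity gives $\liminf\operatorname{Ent}(\hat Z_1)\ge\operatorname{Ent}(Z_0)$. The system is closed, so the right side of (13) has limit superior at most $\|b-\beta\|^2/(2\sigma^2)$.

Next,
$$\operatorname{KL}(P_N\|Q_N)=\sum_{n>k}\mathbb E\operatorname{KL}\big(\operatorname{Law}(x_n\mid\mathcal H_{n-1})\,\|\,\operatorname{Law}(x_n\mid\mathcal C_n)\big).$$
Each term can only increase if its second argument is replaced by another $\mathcal C_n$-measurable kernel. Choose the kernel under which $I_n(f_k)\sim\mathcal N(hA_n\beta_n,\sigma^2\nu_nhI)$. In terms of $I_n(f_n)$, this is the Gaussian in (13) shifted by the $\mathcal H_{n-1}$-measurable vector
$$\delta_n=I_n(f_n-f_k)+hA_n\beta_n-J_n .$$
By (12), path continuity and dominated convergence, $\sum_{n>k}h^{-1}\mathbb E|\delta_n|^2\le CN\lambda^{2k}+o(1)$.

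Expanding the Gaussian density and using (F3) gives
$$\operatorname{KL}(\mu\|\mathcal N(m+\delta,vI))\le2\operatorname{KL}(\mu\|\mathcal N(m,vI))+|\delta|^2/v .$$
Hence $\operatorname{KL}(P_N\|Q_N)\le\|b-\beta\|^2/\sigma^2+CN\lambda^{2k}+o(1)$. Let $N\to\infty$ and then $\beta\to b$.

*Part 2.* The hypothesis forces $k=O(\log N)$. Let $\check f(u)=f_k(k+1-u)=\sum_i\alpha_iB_{k-1-i}(u)$. Then $\check e_n=I_n(\check f)$ is a function of the frames before $n$, and $\int f_k\check f=-\kappa_k$. Using first coordinates, define the statistic
$$\Sigma=\sum_{n>k}e_n^1\operatorname{sgn}(\check e_n^1).$$

Suppose first that $F=0$. The pairs $(e_n^1,\check e_n^1)$ are centered Gaussian with correlation $-\kappa_k/\nu_k$, so $|\mathbb E\Sigma|\ge c_0\sqrt N\lambda^k$ for some $c_0>0$. Summands more than $k$ indices apart are independent, so $\operatorname{Var}\Sigma\le Ck$. The event $\{|\Sigma|\ge c_0\sqrt N\lambda^k/2\}$ therefore has probability tending to $1$. The same holds for general $F$, since the law of $(V-V_0)/\sigma$ is absolutely continuous with respect to Wiener measure.

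Under $Q_N$, the sum $\sum_n(e_n^1-m_n^1)\operatorname{sgn}(\check e_n^1)$ is a martingale with second moment at most $C$, by (3). The norm $\|g_1\|_2$ is bounded uniformly in $k$, since its moments depend only on $f_k$ restricted to $[k-1,k]$. Estimates (9) and (10), with $L=1$ and $G=0$, give $\sum_nh^{-1}\mathbb E|m_n|^2\le Ck$. Thus $\mathbb E|\Sigma|\le C\sqrt k$ under $Q_N$, and the same event has probability tending to $0$. ∎

### B.8 Proof of Corollary 4.1

Here $\mathbb E[V_t\mid X_t]=0$, so Theorem 3.1 gives constant paths for $k=1$. For $k\ge2$, substitute $\sigma^2=2\gamma\Theta$ and $\nabla_v\log p_t=-v/\Theta$ into (4). The result is (5) with friction $c\gamma$, where $c=c_{2,k}$.

Let $\tilde F$ be the drift of this equation. The Gibbs marginals give $\mathbb E[\tilde F_s\cdot\tilde V_s]=-c\gamma d\Theta$ and show that $\tilde F_s$ is bounded in $L^2$. Since $\tilde V_s\to\tilde V_0$ in $L^2$,
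$$\mathbb E[\tilde V_t\cdot\tilde V_0]=d\Theta+\int_0^t\mathbb E[\tilde F_s\cdot\tilde V_0]\,ds=d\Theta(1-c\gamma t)+o(t).$$
By stationarity, $\mathbb E|\tilde X_T-\tilde X_0|^2=2\int_0^T(T-t)\,\mathbb E[\tilde V_t\cdot\tilde V_0]\,dt$, which yields the expansion. The data satisfy the same expansion with $c=1$, whereas $c_{2,k}\ne1$. The final assertion is Theorem 3.4. ∎
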